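\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title[Strategy-proofness and the Condorcet-Kemeny rules]{Strategy-proofness, consistency and the Condorcet-Kemeny rules for total preorders and linear orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A preference aggregation rule is strategy-proof in the sense of Bossert and Sprumont if no lie yields a new social preference lying between the liar's own preference and the truthful outcome. We consider set-valued rules for a variable population that are anonymous, consistent and continuous, and that adopt any preference submitted by an absolute majority. We prove that such a rule has a strategy-proof selection if and only if it minimizes the total Kemeny distance for some positive weights on the ordered pairs of alternatives. This holds for total preorders on at least three alternatives and for linear orders on at least four, and it fails for linear orders on three. Neither neutrality nor any pairwise Condorcet condition is assumed. Adding neutrality leaves only the Kemeny rule. For linear orders we also show that the Kemeny rule is the only anonymous, neutral, consistent and idempotent rule that is strategy-proof under every fixed tie-breaking order.

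\textit{JEL Classification:} D71
\end{abstract}

\maketitle

\section{Introduction}

When a group has to agree on a ranking, an agent may misreport her own ranking in order to improve the collective one. What counts as an improvement depends on her preferences over rankings, which are rarely known. One case, however, is hard to dispute: some pairwise comparisons change, and all of them change in her direction. Bossert, Sprumont (2014) call a rule \emph{strategy-proof} if it never rewards a lie in this way. They show that Condorcet-Kemeny rules, which minimize the total number of pairwise disagreements with the agents, have this property. They do not characterize those rules. The classical characterization by Young, Levenglick (1978), in turn, does not mention incentives, and it is confined to neutral rules for linear orders.

Savaglio, Vannucci (2022) point out this gap, and ask for a treatment covering all total preorders. Using the median semilattice of total preorders, they characterize the co-majority rule for an odd number of agents by anonymity, bi-idempotence and a strategy-proofness condition adapted to the semilattice. They describe it as a generalized Condorcet-Kemeny rule. The distance it minimizes, however, is that of the covering graph of the semilattice, which differs from the Kemeny distance. The difference matters. At the profile $(abcd,\,cabd,\,dabc)$, pairwise majority and the Kemeny rule both give $abcd$. The co-majority rule makes $a$, $b$ and $c$ indifferent, although everybody strictly prefers $a$ to $b$.

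The present paper characterizes the Kemeny rule itself by strategy-proofness, together with its non-neutral relatives. The population is variable and rules may report ties. The main results are the following.

\begin{description}
\item[$(i)$] (Theorem 1) Take total preorders on at least three alternatives, or linear orders on at least four. Let a rule be anonymous, consistent and continuous, and let it adopt any preference submitted by more than half of the agents. Then its ties can be broken in a strategy-proof way if and only if it is a \emph{weighted Condorcet-Kemeny rule}.
\item[$(ii)$] (Corollary 1) If such a rule is also neutral and has a strategy-proof selection, it is the Kemeny rule. This holds on both domains for three or more alternatives.
\item[$(iii)$] (Theorem 2) For linear orders, the Condorcet axiom of Young and Levenglick can be replaced by idempotence together with strategy-proofness under every fixed tie-breaking order.
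\end{description}

Apart from strategy-proofness, no hypothesis of Theorem 1 refers to the alternatives at all. The median rule of \emph{every} metric on preferences satisfies them. Thus it is the incentive condition that forces the rule to rely on pairwise counts, to add them up, and to give each pair the same weight wherever it occurs in the ranking. The symmetry arguments customary in this area are unavailable without neutrality. Instead, we read the weights off triples of alternatives, prove that they fit together, and extend the description to all outcomes by a dimension argument.

Section 2 sets up the model and Section 3 states the results. Section 4 gives an application and examines the hypotheses, and Section 5 concludes. Appendix A proves Theorem 1, using an auxiliary lemma established in Appendix B. Appendix C discusses related work.

\section{Notation, definitions and preliminaries}

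Let $\cA$ be a finite set of $m\geq3$ alternatives, and $E$ the set of ordered pairs $e=ab$ of distinct alternatives; we write $\bar e=ba$. A total preorder is identified with its \emph{strict} part $x\subseteq E$. Let $\cR$ be the set of total preorders and $\cL\subseteq\cR$ the set of linear orders. Throughout, $X$ is either $\cR$ or $\cL$. Indifference classes are listed from best to worst and ties are bracketed, so that $a[bc]=\{ab,ac\}$. We denote by $\bar x$ the reverse of $x$, and by $x\circ y$ the preorder obtained by breaking the ties of $x$ according to $y$.

\begin{definition}
The \textbf{interval} between $x,y\in X$ is $[x,y]=\{z\in X:x\cap y\subseteq z\subseteq x\cup y\}$.
\end{definition}

Equivalently, $z\in[x,y]$ if and only if $x$ agrees with $z$ on every pair in the symmetric difference $y\sd z$. Using reflexive relations in place of strict parts gives the same intervals.

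A \textbf{rule} $F$ assigns a nonempty subset of $X$ to every profile in $\bigcup_{n\geq1}X^n$. It is \textbf{anonymous} if it ignores the order of the agents. In that case we regard a profile as a nonzero vector $v\in\mathbb Z_+^X$ and write it as a formal sum, such as $x+2y$.

\begin{definition}
An anonymous rule $F$ is:
\begin{itemize}
\item \textbf{consistent} if $F(v+v')=F(v)\cap F(v')$ whenever this intersection is nonempty;
\item \textbf{continuous} if, for all $v,v'$, we have $F(kv+v')\subseteq F(v)$ for all sufficiently large integers $k$;
\item \textbf{majority-respecting} if $F(v)=\{x\}$ whenever more than half of the agents submit the same $x\in X$;
\item \textbf{idempotent} if $F(v)=\{x\}$ whenever all agents submit $x$;
\item \textbf{neutral} if it commutes with the permutations of $\cA$.
\end{itemize}
\end{definition}

A \textbf{selection} from $F$ is a function $f$ that picks one element of $F(x_1,\dots,x_n)$ at every profile. It need not be anonymous or consistent. Each linear order $\preceq$ on $X$ defines the selection $\min_\preceq F$.

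\begin{definition}
A selection $f$ is \textbf{strategy-proof} if there is no profile with outcome $y$ at which an agent who submits $x$ can, by changing her report, obtain an outcome $z\in[x,y]\setminus\{y\}$.
\end{definition}

\begin{definition}
Let $w=(w_e)_{e\in E}$ be positive weights, with $w_e=w_{\bar e}$ if $X=\cL$. The \textbf{weighted Condorcet-Kemeny rule} $F^w$ is given by
\[
F^w(v)=\arg\min_{y\in X}\ \sum_{x\in X}v_x\sum_{e\in x\sd y}w_e .
\]
The \textbf{Kemeny rule} is the case of equal weights.
\end{definition}

Define the following linear forms on $\mathbb R^X$:
\[
t_e(v)=\sum_{x\ni e}v_x-\sum_{x\not\ni e}v_x,\qquad K_y=\sum_{e\in y}w_et_e .
\]
The sum minimized by $F^w$ equals $-K_y(v)$ plus a term independent of $y$. Hence $F^w(v)$ is the set of maximizers of the \emph{score} $K_y(v)$.

An \textbf{edge} of $\cL$ is a pair of orders that differ by an exchange of two consecutive alternatives. An \textbf{edge} of $\cR$ is a pair $\{z,\,z\cup(B\times C)\}$, where the nonempty sets $B,C$ partition an indifference class of $z$. An edge is \textbf{simple} if it involves only two alternatives. A path of edges is \textbf{monotone} if no ordered pair changes its membership twice along it.

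\begin{claim}\label{c:path}
Any $y,z\in X$ are joined by a monotone path. If both are linear, its edges can be taken simple. If $y=p_0,\dots,p_k=z$ is monotone and $z\in[x,y]$, then $p_i\in[y,z]$ and $p_{i+1}\in[x,p_i]$ for all $i<k$.
\end{claim}

\begin{proof}
Go from $y$ to $y\circ z$ by splitting classes. The preorders $y\circ z$ and $z\circ y$ have the same classes, so we can go from one to the other by exchanging consecutive classes that are in the wrong order. In $\cR$, an exchange is a merger followed by a split. Finally, go from $z\circ y$ to $z$ by mergers. The last assertion holds because each step only changes pairs of $y\sd z$, bringing them into agreement with $z$ and hence with $x$.
\end{proof}

\section{Main results}

\begin{theorem}\label{t:main}
Let $X=\cR$ and $m\geq3$, or $X=\cL$ and $m\geq4$. Let $F$ be an anonymous, consistent, continuous and majority-respecting rule on $X$. The following are equivalent:

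$(i)$ some selection from $F$ is strategy-proof;

$(ii)$ $\min_\preceq F$ is strategy-proof for every linear order $\preceq$ on $X$;

$(iii)$ $F(x+y)=[x,y]$ for all $x,y\in X$;

$(iv)$ $F$ is a weighted Condorcet-Kemeny rule.

\noindent The weights in $(iv)$ are unique up to a common factor. Conversely, every weighted Condorcet-Kemeny rule has the four properties assumed of $F$.
\end{theorem}

\begin{proof}
The rule $F^w$ maximizes finitely many linear forms, so it is anonymous, consistent and continuous. If a majority submits $x$, then $t_e>0$ for $e\in x$ and $t_e<0$ otherwise, so only $x$ is chosen.

$(iv)\Rightarrow(ii)$. Let $v$ be the truthful profile and $v'$ the profile after a lie by an agent with preference $x$. Let $y$ and $z\in[x,y]$ be the respective outcomes. Among all single reports, $x$ maximizes $K_z-K_y$. Therefore
\[
0\geq(K_z-K_y)(v)\geq(K_z-K_y)(v')\geq0 .
\]
So $F$ chooses both $y$ and $z$ at both profiles. This gives $y\preceq z\preceq y$, that is, $y=z$.

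$(ii)\Rightarrow(i)$ is trivial. The implications $(i)\Rightarrow(iii)\Rightarrow(iv)$ and the uniqueness of the weights are proved in Appendix A.
\end{proof}

\begin{corollary}\label{c:neutral}
Let $X\in\{\cR,\cL\}$ and $m\geq3$. The Kemeny rule is the only anonymous, neutral, consistent, continuous and majority-respecting rule that has a strategy-proof selection.
\end{corollary}

This is also proved in Appendix A. For neutral rules on linear orders, two hypotheses can be relaxed if the stronger incentive condition $(ii)$ is used. Here we rely on the following result.

\smallskip
\noindent\textbf{Theorem} (Young, Levenglick (1978)). \emph{The Kemeny rule is the only anonymous, neutral and consistent rule $F$ on $\cL$ with the following property. Let $a$ be immediately above $b$ in $L$, and let $L'$ result from exchanging them. If $L\in F(v)$, then $t_{ab}(v)\geq0$; if moreover $t_{ab}(v)=0$, then $L'\in F(v)$.}

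\begin{theorem}\label{t:lin}
The Kemeny rule is the only anonymous, neutral, consistent and idempotent rule $F$ on $\cL$ such that $\min_\preceq F$ is strategy-proof for every linear order $\preceq$ on $\cL$.
\end{theorem}

\begin{proof}
The Kemeny rule qualifies by the argument above. Let $F$ be any such rule, and let $v'$ arise from $v$ when one agent replaces $x$ by another report. Then
\begin{equation}\label{e:sp}
y\in F(v),\ z\in F(v'),\ z\in[x,y]\quad\Longrightarrow\quad z\in F(v),\ y\in F(v').
\end{equation}
Indeed, if $z\notin F(v)$, an order $\preceq$ beginning with $z,y$ permits a manipulation. If $y\notin F(v')$, so does one beginning with $y,z$.

Let $L,L',a,b$ be as in the cited theorem. By neutrality $F(L+L')$ contains some $y$ with $ab\in y$, so that $L\in[L',y]$. As $F(2L)=\{L\}$, \eqref{e:sp} gives $L\in F(L+L')$. Symmetrically, $L'\in F(L+L')$.

Let $U$ be the profile containing each linear order once, so that $F(U)=\cL$ by neutrality. Let $ab\in x$. Applying \eqref{e:sp} to the change from $U-x+L$ to $U$, with $z=L$, gives $L\in F(U-x+L)$. Applying it to the opposite change, with $y=L'$ and $z=L$, gives $L'\in F(U-x+L)$. In the same way $L,L'\in F(U-x+L')$ if $ba\in x$.

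Now let $L\in F(v)$, where $\alpha$ agents of $v$ rank $a$ above $b$ and $\beta$ do not. Summing the preceding profiles over the agents of $v$, we find that $L$ and $L'$ are both chosen at $v^*=(\alpha+\beta)U-v+\alpha L+\beta L'$. Hence
\[
L\in F(v)\cap F(v^*)=F(v+v^*)=F(\alpha L+\beta L').
\]
The last set is $\{L'\}$ if $\beta>\alpha$, so $\alpha\geq\beta$. It contains $L'$ if $\alpha=\beta$, and then $L'\in F(v)$. The theorem of Young and Levenglick applies.
\end{proof}

\section{Applications and examples}

A common way to define a rule is to choose a metric on preferences and take medians. Theorem 1 determines which of these rules can be made strategy-proof.

\begin{proposition}
Let $X$ be as in Theorem 1, let $\delta$ be any metric on $X$, and let $F(v)$ be the set of minimizers of $\sum_xv_x\delta(x,\cdot)$. Then $F$ has a strategy-proof selection if and only if
\[
\{z:\delta(x,z)+\delta(z,y)=\delta(x,y)\}=[x,y]\quad\text{for all }x,y\in X.
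\]
In that case $F$ is a weighted Condorcet-Kemeny rule. If $\delta$ is also invariant under relabeling of the alternatives, $F$ is the Kemeny rule.
\end{proposition}

\begin{proof}
The rule is anonymous, consistent and continuous. It is majority-respecting by the triangle inequality. The set on the left is $F(x+y)$. Apply Theorem 1 and Corollary 1.
\end{proof}

\begin{example}[Co-majority]
The co-majority rule retains the upper contour sets shared by a majority. At $(abc,\,cab,\,cba)$ it gives $c[ab]$. By reporting $acb$, the first agent obtains $cab$, which lies between her preference and $c[ab]$. This is compatible with the strategy-proofness result of Savaglio, Vannucci (2022), whose betweenness relation compares upper contour sets rather than pairs.
\end{example}

\begin{example}[Three alternatives]
Theorem 1 fails for $X=\cL$ and $m=3$. Let $O^+$ be the set of profiles with $t_{ab},t_{bc},t_{ca}>0$, and $O^-$ the set where all three are negative. Outside $O^+\cup O^-$, every weighted rule chooses the linear extensions of the strict majority relation. On $O^+$ or $O^-$, it reverses one majority pair $e$ with the least $w_et_e$. Its behaviour on either set therefore determines the weights up to a factor.

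Take non-proportional $w,w'$, and let $F=F^w$ on $O^+$ and $F=F^{w'}$ elsewhere. This is not a weighted Condorcet-Kemeny rule. Each of $abc,bca,cab$ is chosen by $F$ exactly when it is chosen by $F^w$, and then $F(v)=F^w(v)$. The same holds for the other three orders and $F^{w'}$. So $F$ is consistent, continuous and majority-respecting. A single agent cannot move a profile between $O^+$ and $O^-$, since her reports would have to be cyclic. Thus any deviation is evaluated by a single weighted rule, and $(ii)$ holds.
\end{example}

\begin{example}[Role of the axioms]
Each of the following anonymous rules satisfies all but one of the three other hypotheses of Theorem 1 and condition $(i)$. None is a weighted Condorcet-Kemeny rule.
\begin{itemize}
\item Choosing the most frequently submitted preferences violates $(i)$.
\item A constant rule is not majority-respecting.
\item The Kemeny rule with ties broken by a fixed order is not continuous.
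\item Maximizing $\sum_{e\in y}t_e^3$ is not consistent.
\end{itemize}
The last rule satisfies $(ii)$ by the argument used for $F^w$. It is neutral, so by Corollary 1 it suffices to see that it differs from the Kemeny rule. On $\cR$, take $t_{ab}=t_{bc}=4$, $t_{ac}=-6$ and $t_{ba}=t_{cb}=t_{ca}=-18$. On $\cL$, take $t_{ab}=6$ and $t_{bc}=t_{ca}=t_{bd}=t_{da}=4$, with $t_{\bar e}=-t_e$. All other margins are zero. Such profiles exist by \eqref{e:g} below.
\end{example}

\begin{example}[Theorem 2 does not extend to ties]
On $\cR$, let $F$ return the transitive closure of the union of the agents' weak preferences. In our notation, this is the largest element of $\cR$ contained in every report. The rule is anonymous, neutral, consistent and idempotent. If $y$ is the truthful outcome and an agent with preference $x$ obtains $z\in[x,y]$, then $y\subseteq z\subseteq x$. Since $z$ is also contained in all other reports, $z=y$. So the rule is strategy-proof.
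\end{example}

\section{Concluding remarks}

Under the hypotheses of Theorem 1, a designer who wants to prevent unambiguously profitable lies has only to choose the importance of each pairwise comparison, and a way of breaking ties. In particular, the weights may depend on the alternatives compared, but not on the positions they occupy.

Two questions are left open here. One is to describe the rules obtained when respect for absolute majorities is weakened to idempotence in Theorem 1. The other concerns the mixed setting of Bossert, Sprumont (2014), where the reports are linear but the outcome may contain ties.

\section{Appendix A}

We complete the proofs of Theorem 1 and Corollary 1. Throughout, $m\geq3$ and $F$ is anonymous, consistent, continuous and majority-respecting.

\subsection*{Profiles of two agents}

\begin{lemma}\label{l:two}
If $F$ has a strategy-proof selection, then $F(x+y)=[x,y]$ for all $x,y\in X$.
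\end{lemma}

\begin{proof}
Write $J(x,y)=F(x+y)$. Since $F(k(x+y)+x)=\{x\}$, continuity gives $x\in J(x,y)$, and likewise $y\in J(x,y)$. Call an edge $\{y,z\}$ \emph{good} if $J(y,z)=\{y,z\}$.

(a) \emph{If $p\in J(x,y)$, then $J(x,p)\subseteq J(x,y)$.} Let $q\in J(x,p)$. The set $J(x,y)\cap J(p,q)$ contains $p$, and $J(x,p)\cap J(y,q)$ contains $q$. Both therefore equal $F(x+y+p+q)$, so $q\in J(x,y)$.

(b) \emph{If $p\in J(y,z)$ agrees with $z$ on $y\sd z$, then $p=z$.} We have $F(y+z+p)=\{p\}$ and $z\in[y,p]$, and the agent with preference $y$ obtains $z$ by reporting $z$. In particular, every simple edge is good.

(c) \emph{If $\{y,z\}$ is good and $z\in[x,y]$, then $z\in J(x,y)$.} Otherwise $F(x+2y+z)=\{y\}$, so $F(r(x+2y+z)+z)=\{y\}$ for some large $r$. Add $k(y+z)$ to this profile, and let the $r$ agents with preference $x$ switch to $z$ one at a time. For large $k$, continuity confines $F$ to $\{y,z\}$ at all $r+1$ profiles. The first outcome is $y$. The last is $z$, which has a majority. So some switch is a manipulation.

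By Claim 1, (a) and (c), if $z\in[x,y]$, then every monotone path of good edges from $y$ to $z$ lies in $J(x,y)$.

(d) \emph{If $\{q,q'\}$ is a simple edge and $q'\in J(x,y)$, then $x$ and $y$ do not both agree with $q$ on $q\sd q'$.} Otherwise (c) gives $q\in J(x,q')\cap J(y,q')=F(x+y+2q')=\{q'\}$.

(e) \emph{If $X=\cR$, $L\in\cL$ and $p\in J(x,L)$, then $p\subseteq x\cup L$.} Since $p\circ L\in[p,L]$, a monotone path of simple edges from $L$ to $p\circ L$ lies in $J(p,L)\subseteq J(x,L)$. A pair of $p\setminus(x\cup L)$ would be added at some step, contrary to (d).

(f) \emph{Every edge is good.} Only $X=\cR$ needs proof. Consider an edge $\{y,z\}$ with $y=z\cup(B\times C)$, and use downward induction on $|z|$. Let $p\in J(y,z)$, and let $L\supseteq y$ be linear. The edges of a monotone path from $L$ to $y$ are good by induction, and $y\in[z,L]$. So $y\in J(z,L)$, whence $p\in J(z,L)$ by (a) and $p\subseteq L$ by (e). As $L\supseteq y$ was arbitrary, $p\subseteq y$. Thus each of $B$ and $C$ lies within a class of $p$, and $p$ contains either all of $B\times C$ or none of it. By (b), $p\in\{y,z\}$.

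It follows that $[x,y]\subseteq J(x,y)$ for all $x,y$. For the converse, let $p\in J(x,y)$. For any $M\in\cL$, the linear order $L=y\circ\bar x\circ M$ satisfies $y\in[x,L]$, so $p\in J(x,L)$.

Suppose that $ab\in(x\cap y)\setminus p$. Then $ab\in L$. If $a$ and $b$ are not consecutive in $L$, some consecutive pair on the stretch of $L$ from $a$ to $b$ belongs to $x$. Exchanging it gives $L'$ with $L\in[x,L']$, so that $p\in J(x,L')$. Moreover $ab\in L'$ and $|x\cap L'|<|x\cap L|$. Repeating this, we may assume that $a$ and $b$ are consecutive in $L$. Let $\{L,q'\}$ be the simple edge with $ab\notin q'$. Then $q'\in[L,p]\subseteq J(L,p)\subseteq J(x,L)$, contrary to (d). Hence $x\cap y\subseteq p$, which finishes the proof for $\cL$.

For $\cR$, (e) holds for every choice of $M$, so $p\subseteq x\cup(y\circ\bar x)$. Symmetrically, $p\subseteq y\cup(x\circ\bar y)$. If $ab\in p\setminus(x\cup y)$, the first inclusion gives $ba\in x$, while the second makes $a$ and $b$ indifferent in $x$. So $p\subseteq x\cup y$.
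\end{proof}

From now on, and in Appendix B, we assume $(iii)$ and make no further use of strategy-proofness.

\subsection*{Cells and separating forms}

By consistency $F(kv)=F(v)$. So $F$ extends to $\mathbb Q_+^X$, with $F(0)=X$, and remains consistent and continuous. The \emph{cell} $\Gamma_y$ is the closure in $\mathbb R^X$ of $S_y=\{v\in\mathbb Q_+^X:y\in F(v)\}$.

\begin{lemma}\label{l:cells}
The cells are closed convex cones that cover $\mathbb R_+^X$ and have nonempty, pairwise disjoint interiors. A rational vector $v$ lies in $\Gamma_y$ if and only if it lies in $S_y$.
\end{lemma}

\begin{proof}
The sets $S_y$ cover $\mathbb Q_+^X$ and are closed under nonnegative rational combinations. The cells have interior points because $F$ is majority-respecting. A rational interior point $v$ of $\Gamma_y$ lies inside a simplex with vertices in $S_y$, and has rational barycentric coordinates. So $v\in S_y$. The same holds for $v-\varepsilon y$ with small rational $\varepsilon>0$, so $F(v)=\{y\}$ by consistency. Thus the interiors are disjoint. Finally, let $v\in\Gamma_y$ be rational and let $v'$ be a rational interior point. Then $kv+v'$ is interior, and $\{y\}=F(kv+v')\subseteq F(v)$ for large $k$.
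\end{proof}

As the cells are closed cones, we obtain the following \emph{localization principle}. If $h\in\mathbb Q_+^X$ and $v$ ranges over a bounded set, then for large $k$ the vector $v+kh$ lies in no cell $\Gamma_p$ with $p\notin F(h)$.

A nonzero linear form $u$ \emph{separates $y$ from $z$} if $u\geq0$ on $\Gamma_y$ and $u\leq0$ on $\Gamma_z$. By Lemma \ref{l:cells}, such a form exists whenever $y\neq z$. It vanishes wherever both $y$ and $z$ are chosen, so
\begin{equation}\label{e:tie}
u(x)+u(x')=0\quad\text{if }y,z\in[x,x'].
\end{equation}
Also $u(y)+u(x)\geq0\geq u(z)+u(x)$ and $u(z)=-u(y)$. Thus $|u(x)|\leq u(y)$ for all $x$, and $u(y)>0$.

Let $a$ be immediately above $b$ in $L\in\cL$. Write $L'$ for the order with $a,b$ exchanged, and $L_0=L\cap L'$. Put $g^+_{ab}=L+\overline{L'}$ and, if $X=\cR$, $g^-_{ab}=L'+\overline{L_0}$. Then
\begin{equation}\label{e:g}
\begin{aligned}
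F(g^+_e)&=\{x:e\in x\}, & t_e(g^+_e)&=2,\quad t_{\bar e}(g^+_e)=-2,\\
F(g^-_e)&=\{x:e\notin x\}, & t_e(g^-_e)&=-2,
\end{aligned}
\end{equation}
and all other margins of these profiles are zero. Their nonnegative combinations realize any margins with $t_e+t_{\bar e}=0$ for all $e$ if $X=\cL$, and any with $t_e+t_{\bar e}\leq0$ for all $e$ if $X=\cR$. Rational margins are realized by rational vectors.

\begin{lemma}\label{l:edge}
Let $u$ separate $y$ from $z$.

$(i)$ If $X=\cL$, or if $\{y,z\}$ is an edge of $\cR$ with $z\subset y$, then $u=\sum_{e\in y\setminus z}\gamma_et_e$ for some numbers $\gamma_e$.

$(ii)$ If $\{y,z\}$ is an edge, $v\in\mathbb Q_+^X$ and $u(v)=0$, then $F(v)$ contains both or neither of $y,z$.

$(iii)$ For an edge, the numbers $\gamma_e$ in $(i)$ are positive.
\end{lemma}

\begin{proof}
$(i)$ Let $a$ be immediately above $b$ in both $L$ and $M$, and put $\sigma=L+\overline{L'}+M'+\overline M$. We first show that $F(\sigma)=X$. Let $Y_1,Y_2,Y_3$ be the sets of outcomes in which $a$ is above, below and indifferent to $b$. Put
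\[
h_1=M+\overline{M'},\qquad h_2=L'+\overline L,\qquad h_3=L_0+\overline{L_0}+M_0+\overline{M_0},
\]
omitting $Y_3$ and $h_3$ if $X=\cL$. Then
\begin{align*}
\sigma+h_1&=(L+\overline{L'})+(M+\overline M)+(M'+\overline{M'}),\\
\sigma+h_2&=(M'+\overline M)+(L+\overline L)+(L'+\overline{L'}),\\
\sigma+h_3&=(L+\overline{L_0})+(\overline{L'}+L_0)+(M'+\overline{M_0})+(\overline M+M_0).
\end{align*}
Intersecting the corresponding intervals gives $F(\sigma+h_i)=Y_i=F(h_i)$. By consistency, $F(\sigma)$ contains every $Y_i$ that it meets.

Next, let $\{q,q'\}$ be a simple edge involving $a$ and $b$. On $q\sd q'$, two agents of $\sigma$ agree with $q$ and two with $q'$. Pairing the former with $q'$ and the latter with $q$ shows that $q,q'\in F(\sigma+2q+2q')$. As $F(q+q')=\{q,q'\}$, the set $F(\sigma)$ contains both or neither of $q,q'$. Such edges connect the sets $Y_i$, so $F(\sigma)=X$.

Hence $u(\sigma)=0$. By \eqref{e:tie}, $u$ changes sign under reversal of a linear order, so $u(L)-u(L')=u(M)-u(M')$. Call this number $2\gamma_{ab}$; then $\gamma_{ba}=-\gamma_{ab}$. The function $u(x)-\sum_{e\in x}\gamma_e$ is constant on $\cL$ and changes sign under reversal. So
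\[
u(x)=\sum_{e\in x}\gamma_e\qquad(x\in\cL).
\]
If $ab\in y\cap z$, then $y,z\in[L,\overline{L'}]$. If $a,b$ are indifferent in both $y$ and $z$, then $y,z\in[L,\overline{L_0}]\cap[L',\overline{L_0}]$. In both cases \eqref{e:tie} gives $\gamma_{ab}=0$. This proves the formula for $u$ on linear orders.

For an edge $z\subset y$ of $\cR$ and any $x\in\cR$, take a linear order $N\supseteq x\circ\bar y$. Then $y,z\in[x,\overline N]$, so $u(x)=u(N)$. Since $x$ and $N$ agree on the pairs of $y$, the formula holds at $x$ too.

$(ii)$ By symmetry, suppose that $z\in F(v)$. Fix a large $k$. For $0<\varepsilon<1$, the vector $v+\varepsilon y+k(y+z)$ lies in $\Gamma_y\cup\Gamma_z$ by localization. It lies in $\Gamma_y$ because $u$ is positive there. Letting $\varepsilon\to0$, we get $y\in F(v+k(y+z))=F(v)\cap\{y,z\}$.

$(iii)$ For $\cL$, use $u(y)>0$. For $\cR$ and $e\in y\setminus z$, the set $F(g^-_e)$ contains $z$ but not $y$. By $(ii)$, $-2\gamma_e=u(g^-_e)<0$.
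\end{proof}

\begin{lemma}\label{l:triple}
Let $T$ be a set of three alternatives, and let $v\in\mathbb Q_+^X$ satisfy $t_e(v)=0$ for all $e\notin T\times T$. Then whether $y\in F(v)$ depends only on the restriction of $y$ to $T$.
\end{lemma}

\begin{proof}
Move the alternatives outside $T$ to the bottom, one at a time and in a fixed order. In $\cL$ this is done by exchanges. In $\cR$ it is done by alternately splitting the alternative off below its class and merging it with the next class. No edge used involves a pair in $T\times T$, so by Lemma \ref{l:edge} membership in $F(v)$ never changes. The final outcome depends only on the restriction to $T$.
\end{proof}

In this situation we call the restriction to $T$ a \emph{pattern}, and speak of the patterns chosen at $v$.

\subsection*{Construction of the weights}

Given weights $w$, call a pair $\{y,z\}$ \textbf{settled} if $K_y-K_z$ separates $y$ from $z$. In that case $z$ \emph{excludes} $y$ wherever $K_z>K_y$, in the sense that no such point lies in $\Gamma_y$. Our aim is to find weights that settle all pairs.

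\begin{lemma}\label{l:wL}
Let $X=\cL$, and suppose that $m\geq4$ or that $F$ is neutral. Some weights settle all edges and all pairs of the form $\{\cdots abc\cdots,\ \cdots bca\cdots\}$, where the other alternatives keep their positions. If $F$ is neutral, equal weights do so.
\end{lemma}

\begin{proof}
Any weights settle the edges, by Lemma \ref{l:edge}. Let $y,z$ be any orders with patterns $abc$ and $bca$, and let $u=\sum_{e\in y\setminus z}\gamma_et_e$ separate $y$ from $z$. For rational $r,k>0$, put $v=g^+_{ab}+rg^+_{ca}+kg^+_{bc}$, so that $u(v)=2(\gamma_{ab}-r\gamma_{ac})$. Call $r$ \emph{low} if the pattern $abc$ is chosen at $v$ for some $k$, and \emph{high} if $bca$ is. Then $\gamma_{ab}\geq r\gamma_{ac}$ for low $r$, and $\gamma_{ab}\leq r\gamma_{ac}$ for high $r$.

For large $k$ every chosen pattern has $b$ above $c$, and $bac$ is not chosen because $t_{ab}>0$. So every $r$ is low or high. By continuity at $g^+_{ab}+g^+_{bc}$ and at $g^+_{ca}+g^+_{bc}$, the number $1/j$ is low and $j$ is high for large $j$.

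Take first $y=abc\cdots$ and $z=bca\cdots$, with the same tail. Then $(\gamma_{ab},\gamma_{ac})\neq(0,0)$, so both numbers are positive. Let $\rho_a(b,c)=\gamma_{ab}/\gamma_{ac}$. Every smaller $r$ is low and every larger $r$ is high. Consequently, for \emph{all} $y,z,u$ as above,
\begin{equation}\label{e:ratio}
\gamma_{ab}=\rho_a(b,c)\,\gamma_{ac}.
\end{equation}

We claim that
\begin{equation}\label{e:tri}
\rho_a(b,c)\,\rho_b(c,a)\,\rho_c(a,b)=1 .
\end{equation}
Otherwise there are positive rational margins $t_{ab},t_{bc},t_{ca}$ at which the three forms
\[
\rho_a(b,c)t_{ab}-t_{ca},\qquad\rho_b(c,a)t_{bc}-t_{ab},\qquad\rho_c(a,b)t_{ca}-t_{bc}
\]
are all positive or all negative. Let the margins outside the triple be zero. With the triple placed on top, these forms separate $abc$ from $bca$, $bca$ from $cab$, and $cab$ from $abc$. So none of these patterns is chosen. The other three patterns are excluded along edges. This is a contradiction.

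If $F$ is neutral, all the numbers $\rho_a(b,c)$ coincide, and they equal $1$ by \eqref{e:tri}. Now let $m\geq4$. Applying \eqref{e:ratio} to a form separating $abcd\cdots$ from $bcda\cdots$ gives $\rho_a(b,c)\rho_a(c,d)=\rho_a(b,d)$ for all distinct $a,b,c,d$. Interchanging $b$ and $c$ gives $\rho_a(b,c)\rho_a(c,b)=1$. Hence $\rho_a(b,c)=\mu_{ab}/\mu_{ac}$ for some positive numbers $\mu_e$. By \eqref{e:tri}, the ratios $\mu_{ab}/\mu_{ba}$ have product $1$ around every triangle, so they have the form $\lambda_b/\lambda_a$ with all $\lambda_a>0$. The weights $w_{ab}=\lambda_a\mu_{ab}$ are symmetric and satisfy $w_{ab}/w_{ac}=\rho_a(b,c)$. By \eqref{e:ratio} they settle the required pairs.
\end{proof}

\begin{lemma}\label{l:wR}
Let $X=\cR$. Some weights settle all edges. If $F$ is neutral, equal weights do so.
\end{lemma}

\begin{proof}
Call two distinct ordered pairs \emph{linked} if they have the same first entry or the same second entry. By Lemma \ref{l:edge}, a separating form of an edge has positive coefficients $\gamma_e$ on a rectangle $B\times C$.

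\emph{Step 1: for linked $e,e'$, the ratio $\gamma_e/\gamma_{e'}$ is the same for all such forms whose rectangle contains $e$ and $e'$.} Let $e=ab$ and $e'=ac$; the other case is symmetric. Suppose that two forms have $\gamma_{ab}/\gamma_{ac}<r<\gamma'_{ab}/\gamma'_{ac}$, with $r$ rational. Put
\[
v=g^+_{ab}+rg^-_{ac}+k(g^-_{ba}+g^-_{ca}+g^-_{bc}+g^-_{cb}).
\]
For large $k$, only the patterns $a[bc]$ and $[abc]$ can be chosen at $v$. These are the patterns of the finer and the coarser end of both edges. The first form is negative at $v$ and the second is positive. So by Lemma \ref{l:triple} neither pattern is chosen, a contradiction.

Denote the common ratio by $\rho(e,e')$. We need weights with $w_e/w_{e'}=\rho(e,e')$ for all linked $e,e'$. If $F$ is neutral, then $\rho(e,e')=\rho(e',e)$, so $\rho=1$ and we are done.

\emph{Step 2: such weights exist on a triple $\{a,b,c\}$.} Its linked pairs form the cycle $ab,ac,bc,ba,ca,cb,ab$. Interchanging $a$ and $c$ if necessary, assume that
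\begin{equation}\label{e:wlog}
\rho(bc,ba)\,\rho(ab,cb)\geq1 .
\end{equation}
Put $w_{ab}=1$, and define the other five weights successively along the cycle by the prescribed ratios. Let $\theta=\rho(ab,cb)w_{cb}$. We must prove that $\theta=1$. Put
\begin{gather*}
\varphi_1=t_{ab}+w_{ac}t_{ac}+w_{bc}t_{bc},\qquad
\varphi_2=w_{bc}t_{bc}+w_{ba}t_{ba}+w_{ca}t_{ca},\\
\varphi_3=w_{ca}t_{ca}+w_{cb}t_{cb}+\theta t_{ab}.
\end{gather*}
Place the triple on top of a fixed order of the other alternatives. Lemma \ref{l:fan}$(i)$ of Appendix B only needs the weights to have the prescribed ratios along five consecutive pairs of the cycle. We can therefore apply it separately to $(a,b,c)$, $(b,c,a)$ and $(c,a,b)$, each time with suitable weights. It shows that
\[
\varphi_1-\varphi_2,\qquad\varphi_2-\varphi_3,\qquad\varphi_3-\theta\varphi_1
\]
separate $abc$ from $bca$, $bca$ from $cab$, and $cab$ from $abc$. It also shows that $\varphi_1$ separates $abc$ from $[abc]$.

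By \eqref{e:wlog}, there are $t_{ab},t_{bc}>0$ with $w_{bc}t_{bc}\geq w_{ba}t_{ab}$ and $\theta t_{ab}\geq w_{cb}t_{bc}$. Take $t_{ca}>0$ small and put $t_{\bar e}=-t_e$. Then all $\varphi_i$ are positive. By lowering $t_{ac}$, $t_{ba}$ and $t_{cb}$, we can give them any sufficiently small positive values. If $\theta\neq1$, we can thus arrange that
\[
0<\varphi_1<\varphi_2<\varphi_3<\theta\varphi_1\qquad\text{or}\qquad\varphi_1>\varphi_2>\varphi_3>\theta\varphi_1>0,
\]
with $t_e+t_{\bar e}<0$ on the triple. All these conditions are open, so the margins can be taken rational. Let the margins outside the triple be zero.

At such a profile none of $abc$, $bca$, $cab$, $[abc]$ is chosen. Each other pattern is excluded along a simple edge: either it has a two-element class containing a pair with positive margin, or it is linear and has a consecutive pair with negative margin. By Lemma \ref{l:triple} nothing is chosen, a contradiction. So $\theta=1$.

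\emph{Step 3: adding an alternative.} Every rectangle $B\times C$ with $B\cap C=\emptyset$ belongs to an edge, so the prescribed ratios are compatible on it. Suppose that suitable weights exist on a set $S$ with $|S|\geq3$, and let $d\notin S$. For $a\in S$, put $w_{ad}=\rho(ad,ab)w_{ab}$ and $w_{da}=\rho(da,ba)w_{ba}$, where $b\in S\setminus\{a\}$. Rectangles with a single row or column show that the choice of $b$ is immaterial.

It remains to check the links $(da,db)$ and $(ad,bd)$ for $a,b\in S$. Take $c\in S\setminus\{a,b\}$. Three of the four links in the rectangle $\{c,d\}\times\{a,b\}$ have the prescribed ratio, hence so does the fourth. The same applies to $\{a,b\}\times\{c,d\}$.
\end{proof}

\subsection*{From triples to arbitrary outcomes}

For disjoint sets $A,B\subseteq\cA$, write $s_{AB}=\sum_{e\in A\times B}w_et_e$.

\begin{lemma}\label{l:all}
The weights given by Lemma \ref{l:wL} or Lemma \ref{l:wR} settle all pairs.
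\end{lemma}

\begin{proof}
Suppose not, and take an unsettled pair $\{y,z\}$ with $|y\sd z|$ minimal. We may assume that $K_z(v_0)>K_y(v_0)$ for some $v_0\in\Gamma_y$, and we may take $v_0$ in the interior. Let $u$ separate $y$ from $z$, so that $u(v_0)>0$. Put $Y=[y,z]$ and $Y'=Y\setminus\{y,z\}$. Since edges are settled, $Y'\neq\emptyset$ by Claim 1.

\emph{Step 1: there are no $p,q\in Y'$ with $p\sd q=y\sd z$.} Otherwise $K_z=K_p+K_q-K_y\leq K_y$ on $\Gamma_y$, because $\{y,p\}$ and $\{y,q\}$ are settled by minimality. This is false at $v_0$.

\emph{Step 2: let $V\subseteq\mathbb R^X$ be the span of the linear orders. The restrictions to $V$ of the forms $K_p-K_q$, for $p,q\in Y$, span a space of dimension at most two.}

Let $U$ be the sum of all linear orders, and $h=y+z+U$. Pairing each order with its reverse gives $F(U)=X$, so $F(h)=Y$. Moreover $u(h)=0$, and all members of $Y$ have the same score at $h$. Put $\psi=\max_{p\in Y'}K_p$.

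Take $\xi\in V$ with $u(\xi)=(K_z-K_y)(\xi)=0$. On the line $v_0+\mathbb R\xi$, both $u$ and $K_z-K_y$ are positive constants. No point $v$ of the line satisfies $K_z(v)>\psi(v)>K_y(v)$. Indeed, for large $k$ the vector $v+kh$ is nonnegative, and by localization it lies in the cell of a member of $Y$. All members of $Y'$ would be excluded by $z$, and $y$ would be excluded by a member of $Y'$. So $v+kh\in\Gamma_z$, although $u(v+kh)>0$.

Since $K_y(v_0)\geq\psi(v_0)$, the intermediate value theorem now gives $K_y\geq\psi$ on the whole line. Thus $(K_y-K_p)(\xi)=0$ for every $p\in Y$. On $V$, therefore, each $K_y-K_p$ is a combination of $u$ and $K_z-K_y$.

\emph{Step 3: counting disagreements.} Call the classes of $y\circ z$ \emph{atoms}. They are singletons if $X=\cL$. Call a pair of atoms \emph{disputed} if $y$ and $z$ compare them differently. An undisputed pair is strictly ordered in the same way by both. By \eqref{e:g}, the forms $s_{AB}$, with one orientation for each pair of atoms, are linearly independent on $V$.

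No class of $y$ contains three atoms. Otherwise take three of them, $A,B,C$, consecutive in $y\circ z$. Merging some of them produces members of $Y$ whose score differences include $s_{AB}$, $s_{BC}$ and $s_{AB}+s_{AC}$, contrary to Step 2. The same holds for $z$.

So each disputed pair forms a class of $y$, or forms a class of $z$, or is exchanged on a monotone path from $y\circ z$ to $z\circ y$. In each case, some edge within $Y$ changes just this pair of atoms. By Step 2, at most two pairs are disputed.

\emph{Step 4: the remaining cases.} Suppose that one pair is disputed. Then either $\{y,z\}$ is an edge, or $X=\cR$ and $y,z$ differ by an exchange of consecutive classes. The latter pairs are settled by Lemma \ref{l:fan}$(ii)$.

Suppose that two disjoint pairs are disputed. Changing $y$ into agreement with $z$ on just one of them gives a relation that coincides with $y$ or with $z$ on every triple. It therefore belongs to $X$. The two outcomes so obtained contradict Step 1.

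Finally, let $\{A,B\}$ and $\{A,C\}$ be disputed, with $B$ above $C$ in both $y$ and $z$. Then one of $y,z$ orders these atoms as $ABC$ or $[AB]C$, and the other as $B[AC]$ or $BCA$. Every other atom is either above $A$ in both or below $A$ in both, and hence is above or below all three. So $\{y,z\}$ is settled by Lemma \ref{l:wL} or Lemma \ref{l:fan}$(i)$. Every case yields a contradiction.
\end{proof}

\begin{proof}[End of the proofs of Theorem 1 and Corollary 1]
Lemma \ref{l:two} gives $(i)\Rightarrow(iii)$. Assume $(iii)$, and take the weights constructed above. By Lemma \ref{l:all}, $y$ has maximal score at every point of $\Gamma_y$. Conversely, let $y\in F^w(v)$. For $\varepsilon>0$, $y$ is the only maximizer at $v+\varepsilon y$, so this point can only lie in $\Gamma_y$. Hence $v\in\Gamma_y$, and $y\in F(v)$ by Lemma \ref{l:cells}. Thus $F=F^w$. If $F$ is neutral, the argument applies for every $m\geq3$ and the weights are equal, which proves Corollary 1.

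If also $F=F^{w'}$, the score differences for $w'$ are separating forms. By \eqref{e:ratio}, or by Step 1 of Lemma \ref{l:wR}, the weights $w'$ have the ratios $\rho$. So they are proportional to $w$.
\end{proof}

\section{Appendix B}

This appendix relies only on Lemma \ref{l:cells} and the observations between it and Lemma \ref{l:edge}. Let $X=\cR$, and let $A,B,C$ be consecutive classes of a total preorder. Leaving the rest of the preorder unchanged, consider the outcome $o=[ABC]$ and the seven outcomes below. Their scores are given relative to that of $o$.
\[
\begin{array}{ll@{\qquad\qquad}ll}
p_0=A[BC] & s_{AB}+s_{AC} & p_4=B[AC] & s_{BC}+s_{BA}\\
p_1=ABC & s_{AB}+s_{AC}+s_{BC} & p_5=BCA & s_{BC}+s_{BA}+s_{CA}\\
p_2=[AB]C & s_{AC}+s_{BC} & p_6=[BC]A & s_{BA}+s_{CA}\\
p_3=BAC & s_{AC}+s_{BC}+s_{BA} & &
\end{array}
\]
These eight outcomes form the interval $Y=[p_1,p_6]$. Its edges are the pairs $\{p_i,p_{i+1}\}$, and the pairs $\{o,p_i\}$ with $i$ even.

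\begin{lemma}\label{l:fan}
Let $w$ be any positive weights.

$(i)$ If all edges within $Y$ are settled, so are $\{p_1,o\}$, $\{p_5,o\}$ and the four pairs $\{p_i,p_j\}$ with $i\in\{1,2\}$ and $j\in\{4,5\}$.

$(ii)$ If all edges of $\cR$ are settled, so is every pair of outcomes that differ by an exchange of two consecutive classes.
\end{lemma}

\begin{proof}
\emph{Witnesses.} Call $p\notin\{y,z\}$ a \emph{witness} for $\{y,z\}$ if $\{y,p\}$ and $\{z,p\}$ are settled, and there is a strictly positive vector $v$ with $K_y(v)=K_z(v)=K_p(v)$ that lies in no cell other than $\Gamma_y,\Gamma_z,\Gamma_p$.

Let $u$ separate $y$ from $z$, and let $p$ be a witness. The forms $\alpha=K_y-K_p$ and $\beta=K_p-K_z$ are linearly independent, because the $t_e$ are independent and three distinct $0$--$1$ vectors are never collinear. Near $v$, the points with $\alpha,\beta>0$ lie in $\Gamma_y$, and those with $\alpha,\beta<0$ lie in $\Gamma_z$. Hence $u(v)=0$, and $u(\xi)\geq0$ whenever $\alpha(\xi),\beta(\xi)>0$. So $u$ lies in the span of $\alpha$ and $\beta$.

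Suppose that $q$ is a second witness, with $K_y,K_z,K_p,K_q$ affinely independent. Intersecting the two spans shows that $u$ is a multiple of $K_y-K_z$. The multiple is positive because $u(y)>0$. So $\{y,z\}$ is settled.

\emph{Attainable scores.} Fix $a\in A$, $b\in B$ and $c\in C$. Consider any prescribed values of $s=(s_{AB},s_{AC},s_{BC},s_{BA},s_{CA})$ such that
\begin{equation}\label{e:feas}
\frac{s_{AB}}{w_{ab}}+\frac{s_{BA}}{w_{ba}}<0,\qquad\frac{s_{AC}}{w_{ac}}+\frac{s_{CA}}{w_{ca}}<0 .
\end{equation}
They arise from margins with $t_e+t_{\bar e}<0$ for all $e$. To see this, give the pairs outside $\{a,b,c\}^2$ a small negative margin, solve for $t_{ab},t_{ac},t_{bc},t_{ba},t_{ca}$, and make $t_{cb}$ very negative.

Such margins are realized by a strictly positive vector: start with a small multiple of $\sum_{x\in\cR}x$, and realize the remainder by \eqref{e:g}. Now add a large multiple of $p_1+p_6$. This does not change $s$, and by localization the resulting vector lies in no cell of an outcome outside $Y$.

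$(i)$ For small $\varepsilon>0$, every row of the following table satisfies \eqref{e:feas}.
\[
\begin{array}{c|c|l|l}
\text{pair} & \text{witness} & s & \text{scores of }p_0,\dots,p_6\\ \hline
p_2,p_4 & p_3 & (-1,0,1,0,-1) & -1,\ 0,\ 1,\ 1,\ 1,\ 0,\ -1\\
p_2,p_4 & o & (-1,-1,1,-1,-1) & -2,\ -1,\ 0,\ -1,\ 0,\ -1,\ -2\\
p_1,o & p_2 & (0,-1,1,-2,-1) & -1,\ 0,\ 0,\ -2,\ -1,\ -2,\ -3\\
p_1,o & p_0 & (\varepsilon,-\varepsilon,0,-2,-1) & 0,\ 0,\ -\varepsilon,\ -2-\varepsilon,\ -2,\ -3,\ -3\\
p_1,p_4 & p_2 & (0,-1,2,-1,-1) & -1,\ 1,\ 1,\ 0,\ 1,\ 0,\ -2\\
p_1,p_4 & o & (\varepsilon,-1-\varepsilon,1,-1,-1) & -1,\ 0,\ -\varepsilon,\ -1-\varepsilon,\ 0,\ -1,\ -2\\
p_1,p_5 & p_2 & (0,-1,2,-1-\varepsilon,\varepsilon) & -1,\ 1,\ 1,\ -\varepsilon,\ 1-\varepsilon,\ 1,\ -1
\end{array}
\]
In each row the three named outcomes have equal scores, and every other member of $Y$ is excluded along an edge. Reading $s$ backwards exchanges the scores of $p_i$ and $p_{6-i}$. This gives a \emph{mirror} row, which also satisfies \eqref{e:feas}.

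Rows 1--6 settle, in this order, $\{p_2,p_4\}$, $\{p_1,o\}$ and $\{p_1,p_4\}$. The mirrors of rows 3--6 settle $\{p_5,o\}$ and $\{p_2,p_5\}$. Row 7 and its mirror then give the witnesses $p_2$ and $p_4$ for $\{p_1,p_5\}$. In each case, the affine independence of the four scores is immediate from their list above.

$(ii)$ Let $y$ have the class $D$ immediately above $D'$, and let $z$ result from exchanging them. Both are joined by an edge to the outcome that merges $D$ and $D'$. Their scores relative to it are $s_{DD'}$ and $s_{D'D}$.

Suppose first that $w_e/w_{\bar e}$ has a constant value $r$ on $D\times D'$. Then $s_{DD'}+rs_{D'D}\leq0$ on $\mathbb R_+^X$. On $\Gamma_y$ we have $s_{DD'}\geq0$, hence $s_{D'D}\leq0$ and $K_y\geq K_z$. The argument on $\Gamma_z$ is symmetric.

Otherwise the ratio differs on two pairs of $D\times D'$ that share an alternative $a$. Let $A$ be the class of $a$. The other class contains $b$ and $c$ such that
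\[
w_{ab}/w_{ba}<\lambda<w_{ac}/w_{ca}
\]
for some $\lambda$. Split that class into $B\ni b$ and $C\ni c$, so that $\{y,z\}=\{p_0,p_6\}$. For small $\varepsilon>0$, both
\[
s=(\varepsilon-\lambda,\ \lambda,\ \varepsilon-\lambda-1,\ 1,\ \varepsilon-1)\qquad\text{and}\qquad s=(-\lambda,\ \lambda,\ -\lambda-2,\ 1,\ -1)
\]
satisfy \eqref{e:feas}.

At the first, $p_0,p_3,p_6$ have score $\varepsilon$, and the other members of $Y$ are excluded along edges. At the second, $p_0,o,p_6$ have score $0$, and $p_1,p_2,p_4,p_5$ are excluded along edges. The outcome $p_3$ has score $-1$ and is excluded by $o$, since $\{p_3,o\}$ is settled by $(i)$ applied to $(B,A,C)$.

So $o$ is a witness for $\{p_0,p_6\}$. So is $p_3$: the pair $\{p_3,p_0\}$ is settled by $(i)$ applied to $(B,A,C)$, and $\{p_3,p_6\}$ by $(i)$ applied to $(C,B,A)$. The four scores are affinely independent, so $\{p_0,p_6\}$ is settled.
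\end{proof}

\section{Appendix C}

\textbf{Related literature}\smallskip

The question studied here comes from Savaglio, Vannucci (2022). Their results concern a fixed population and the median betweenness of a semilattice, and they neither imply ours nor follow from them. Definition 3 is due to Bossert, Sprumont (2014), as is the strategy-proofness of Condorcet-Kemeny rules for linear reports. Our implication $(iv)\Rightarrow(ii)$ is a routine adaptation of that fact; the contribution lies in the converse.

A much stronger requirement results if agents compare all outcomes by their Kemeny distance. Athanasoglou (2016) shows that the rules of Bossert and Sprumont fail it beyond three alternatives. Lederer (2026) proves it incompatible with anonymity and pairwise unanimity on linear orders, for $m\geq5$ and an even number of agents, and for $m=4$ and a multiple of four agents.

The closest characterizations of the Kemeny rule are those of Young, Levenglick (1978) and Can, Storcken (2013). The latter use a monotonicity condition, close in spirit to strategy-proofness, to single out the Kemeny rule among pairwise, Pareto optimal, neutral and consistent rules. Theorem 2 is a relative of their result in which dependence on pairwise counts is not assumed. Theorem 1 also dispenses with neutrality, and its proof uses neither of these characterizations. Nehring, Pivato (2022) characterize the median rule in judgement aggregation under regularity conditions, allowing weighted issues. They use consistency, continuity and an efficiency axiom stated in terms of the support for each issue. The representation of a consistent rule by convex cones, as in Lemma \ref{l:cells}, goes back to Young (1975).

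Condition $(iii)$ of Theorem 1 is the betweenness axiom of location theory. With anonymity and consistency, it characterizes the median rule on median graphs (Mulder, Novick (2013)). B\'en\'eteau, Chalopin, Chepoi, Vax\`es (2022) extend this to further graphs. They also show that uniqueness fails on the $6$-cycle, which is the graph of $\cL$ for $m=3$ (compare Example 2). Step (a) of Lemma \ref{l:two}, and the device of pairing agents with the ends of an edge, also appear in their paper. Our implication $(iii)\Rightarrow(iv)$ describes all continuous solutions of those three axioms on $\cR$ for $m\geq3$ and on $\cL$ for $m\geq4$, since the three axioms imply respect for majorities.

\end{document}
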